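# Sharp line search and restart conditions for a family of three-term conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Baali, Narushima and Yabe (Comput Optim Appl 60:89–110, 2015) proved that $\liminf\|g_k\|=0$ for a family of three-term conjugate gradient methods. They assume a bounded level set, a Lipschitz gradient, a fixed restart threshold $\theta$, and a Wolfe line search with a fixed upper curvature constant $\tau$. We allow a nonincreasing sequence $\theta_k$ and a nondecreasing sequence $\tau_k$, and determine exactly when convergence is guaranteed for the family. For bounded level sets, and for parameters $\beta_k$ satisfying the usual lower bound and a weakened Property $(*)$, the condition is $\sum\theta_k^{1+1/\nu}/\tau_k=\infty$ if the gradient is Hölder continuous with exponent $\nu$. If the gradient is only continuous, it is $\inf\theta_k>0$ together with $\sum1/\tau_k=\infty$. For fixed $\theta$, five of the seven truncated formulae treated in that paper need only the standard Wolfe conditions. The other two, those of Polak–Ribière and Liu–Storey, can fail under these conditions on a $C^\infty$ function of two variables with bounded level sets.

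**Keywords** Unconstrained optimization · Three-term conjugate gradient method · Wolfe conditions · Global convergence · Counterexample

## 1 Introduction

We are concerned with minimizing a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ by an iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0.\tag{1.1}$$

Write $g=\nabla f$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. Classical conjugate gradient methods take $d_k=-g_k+\beta_kd_{k-1}$. Three standard choices, due to Hestenes–Stiefel, Polak–Ribière and Liu–Storey, are

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{PR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{LS}=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}}.$$

Without modification, such methods can fail on nonconvex functions [3,6,13]. Gilbert and Nocedal [8] proved convergence under the standard Wolfe conditions when $\beta_k$ is nonnegative, $\beta_k$ is small after a short step (Property $(*)$), and the directions are of sufficient descent. Their argument was adapted to further methods in [4,5,9].

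Sufficient descent can be enforced by adding a third term to the direction, as in the methods of Zhang, Zhou and Li [16,17] and Cheng [2]. Narushima, Yabe and Ford [12] unified these methods, and Al-Baali, Narushima and Yabe [1] extended them to the family G3TCG recalled in Sect. 2; see [11] for a survey. The main theorem of [1] gives $\liminf\|g_k\|=0$ for a bounded level set and a Lipschitz gradient. It requires a version of Property $(*)$, a lower bound on $\beta_k$, a fixed restart threshold $\theta$, and the upper curvature condition $g_{k+1}^Td_k\le\tau|g_k^Td_k|$.

The last condition has no counterpart in the theorem of Gilbert and Nocedal, and it is not imposed in most of the computations in [1]. Convergence under the standard Wolfe conditions is known for particular methods, such as the two-term method of Hager and Zhang [9] and two modified three-term HS methods [17]. To our knowledge, it has not been decided for the family G3TCG. We settle this question, and we also find how small the restart threshold may be. Keeping the bounded level set and the lower bound on $\beta_k$, we prove the following.

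- With monotone sequences $\theta_k$ and $\tau_k$, convergence is guaranteed for the family on functions with a $\nu$-Hölder gradient if and only if $\sum\theta_k^{1+1/\nu}/\tau_k=\infty$. On all $C^1$ functions, it is guaranteed if and only if $\inf\theta_k>0$ and $\sum1/\tau_k=\infty$ (Theorems 1 and 5).
- For fixed $\theta$, five of the seven truncated formulae in [1] converge on $C^1$ functions under the standard Wolfe conditions (Theorem 2).
- The truncated PR and LS formulae can fail under the standard Wolfe conditions, for both choices of the third vector tested in [1]. For fixed $\theta$, their exact requirement is $\sum1/\tau_k=\infty$ (Theorems 2 and 3).
- The bound on $\beta_k$ after short steps can be any constant less than one, but it cannot be one (Theorem 1 and Example 1).

Convergence without a Lipschitz gradient was obtained earlier by Li, Ni and Zhang [10] for a modified PR method. That method keeps the angle between $d_k$ and $-g_k$ away from $\pi/2$, which G3TCG does not.

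Sect. 2 describes the methods and Sect. 3 proves the convergence theorem. Sect. 4 applies it to specific formulae for $\beta_k$, and Sect. 5 shows that its conditions are sharp.

## 2 The family of three-term conjugate gradient methods

Let $1>\theta_0\ge\theta_1\ge\cdots>0$. Given a vector $p_k\ne0$ and scalars $\beta_k$ and $\gamma_k$, define

$$d_k=\begin{cases}-g_k&\text{if }k=0\text{ or }|g_k^Tp_k|\le\theta_k\|g_k\|\|p_k\|,\\ -g_k+\beta_kd_{k-1}+\eta_kp_k&\text{otherwise,}\end{cases}\tag{2.1}$$

where

$$\eta_k=-\frac{(\gamma_k-1)\|g_k\|^2+\beta_kg_k^Td_{k-1}}{g_k^Tp_k}.\tag{2.2}$$

Here $\bar\gamma_1\le\gamma_k\le\bar\gamma_2$ for constants $0<\bar\gamma_1\le1\le\bar\gamma_2$. The family of [1] is the case $\theta_k\equiv\theta$. We call the first case of (2.1) a *restart*, and at a restart we redefine $\beta_k=\eta_k=0$ and $\gamma_k=1$. Then

$$g_k^Td_k=-\gamma_k\|g_k\|^2\qquad\text{for all }k.\tag{2.3}$$

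For $\gamma_k=1$ and $\beta_k=\beta_k^{PR}$, the choices $p_k=y_{k-1}$ and $p_k=g_k$ give the directions of [16] and [2], respectively.

Fix $0<\delta<1/2$ and $\delta<\sigma<1$. The standard Wolfe conditions are

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\tag{2.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2.5}$$

**Algorithm G3TCG**

- Step 0. Choose $x_0$ and put $k=0$.
- Step 1. If $g_k=0$, terminate.
- Step 2. Select $p_k,\beta_k,\gamma_k$ and form $d_k$ from (2.1).
- Step 3. Find $\alpha_k>0$ satisfying (2.4) and (2.5).
- Step 4. Update the point by (1.1), increase $k$ by one and return to Step 1.

A *run* is an infinite sequence generated by this algorithm. Where stated, we also impose

$$g_{k+1}^Td_k\le\tau_k|g_k^Td_k|,\qquad\text{where }0<\tau_0\le\tau_1\le\cdots.\tag{2.6}$$

A constant $\tau_k$ gives the generalized strong Wolfe conditions of [1]. From (2.3) and (2.5) alone, we have

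$$d_{k-1}^Ty_{k-1}\ge\max\{g_k^Td_{k-1},\ (1-\sigma)\bar\gamma_1\|g_{k-1}\|^2\},\qquad g_k^Td_{k-1}\ge-\sigma\bar\gamma_2\|g_{k-1}\|^2.\tag{2.7}$$

## 3 Convergence analysis

**Assumption 1** The function $f$ is continuously differentiable, and $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded.

All iterates lie in the compact set $\mathcal L$. Let $D$ be its diameter and let $\widehat g=\max_{\mathcal L}\|g\|$. For $t\ge0$, put

$$h(t)=\inf\big(\{1\}\cup\{\|u-v\| : u,v\in\mathcal L,\ \|g(u)-g(v)\|\ge t\}\big).$$

The function $h$ is nondecreasing, and $h(t)>0$ for $t>0$ by uniform continuity. Moreover,

$$\|s_{k-1}\|\ge h(\|y_{k-1}\|).\tag{3.1}$$

**Property B** *A run has Property B if, whenever $\inf_k\|g_k\|>0$, there are constants $\kappa\in[0,1)$ and $B>0$ such that*

$$-\frac{B}{\|d_{k-1}\|}\le\beta_k\le\kappa+B\|s_{k-1}\|\qquad(k\ge1).\tag{3.2}$$

This is weaker than the hypotheses on $\beta_k$ in [1]. Property A of that paper requires $|\beta_k|\le b$ for some $b>1$, and $|\beta_k|\le1/(4\mu^4b)$ when $\|s_{k-1}\|\le\xi$, where $\mu=(1+\bar\gamma_2)/\theta$. It implies the upper bound in (3.2) with $\kappa=1/(4\mu^4b)$ and $B=b/\xi$. The other hypothesis in [1] is $\beta_k\ge\underline\beta_k$, where

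$$\underline\beta_k=\min\left\{\frac{-1}{\|d_{k-1}\|\min\{\bar\nu_1,\|g_{k-1}\|\}},\ \bar\nu_2\frac{g_{k-1}^Td_{k-1}}{\|d_{k-1}\|^2}\right\}\tag{3.3}$$

and $\bar\nu_1,\bar\nu_2>0$. If $\|g_k\|\ge\varepsilon$ for all $k$, this implies the lower bound in (3.2) for $B\ge\max\{1/\min\{\bar\nu_1,\varepsilon\},\bar\nu_2\widehat g\}$.

The first lemma does not involve $f$. It builds on the observation of Gilbert and Nocedal [8] that slowly turning directions force short steps in a bounded set. We combine this observation with a bound on length by total curvature, of the kind due to Fáry [7]. No summability of $1/\|d_k\|^2$ is assumed.

**Lemma 1** *Let $\{x_k\}$ satisfy (1.1), with $\|x_k-x_0\|\le D$ for all $k$ and $\inf_k\|d_k\|>0$. Suppose that*

$$d_k=b_kd_{k-1}+r_k,\qquad 0\le b_k\le\kappa+B\|s_{k-1}\|,$$

*where $\kappa<1$ and $B>0$. Put $t_k=\|r_k\|/\|d_{k-1}\|$. Then there are constants $a>0$ and $C\ge0$ such that*

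$$\sum_{k=1}^Nt_k\ge2aN-C\qquad\text{for all }N\ge1.\tag{3.4}$$

*Proof* Let $u_k=d_k/\|d_k\|$ and $q_k=\|d_k\|/\|d_{k-1}\|$. Then $u_k=(b_k/q_k)u_{k-1}+r_k/\|d_k\|$, and the last term has norm $t_k/q_k$. Taking norms and using $b_k\ge0$ gives $|1-b_k/q_k|\le t_k/q_k$. Hence

$$\|u_k-u_{k-1}\|\le\min\{2,\ 2t_k/q_k\}.\tag{3.5}$$

Since $\|s_{k-1}\|=u_{k-1}^T(x_k-x_{k-1})$, summation by parts gives

$$\sum_{k=1}^N\|s_{k-1}\|=u_{N-1}^T(x_N-x_0)-\sum_{k=1}^{N-1}(u_k-u_{k-1})^T(x_k-x_0)\le D+D\sum_{k=1}^N\|u_k-u_{k-1}\|.\tag{3.6}$$

Let $\psi(q)=q-1-\log q\ge0$ and $\lambda=e^{-1-2BD}$. If $q_k\le\lambda$, then $\psi(q_k)\ge2BD$. If $q_k>\lambda$, then $2t_k/q_k\le2t_k/\lambda$. In both cases, (3.5) yields

$$BD\|u_k-u_{k-1}\|\le\psi(q_k)+\frac{2BD}{\lambda}t_k.\tag{3.7}$$

On the other hand, $q_k\le b_k+t_k$, so

$$\log q_k=q_k-1-\psi(q_k)\le-(1-\kappa)+B\|s_{k-1}\|+t_k-\psi(q_k).$$

Sum this inequality and apply (3.6) and (3.7). The terms $\psi(q_k)$ cancel, and we obtain

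$$\log\frac{\|d_N\|}{\|d_0\|}\le-(1-\kappa)N+BD+\Big(1+\frac{2BD}{\lambda}\Big)\sum_{k=1}^Nt_k.$$

The left-hand side is bounded below, which proves (3.4). □

We apply Lemma 1 to G3TCG with

$$b_k=\max\{\beta_k,0\},\qquad r_k=-g_k+\min\{\beta_k,0\}d_{k-1}+\eta_kp_k.$$

The next lemma shows that a large value of $t_k$ forces a decrease of $f$. It takes the place of the Zoutendijk condition.

**Lemma 2** *Let Assumption 1 hold, and consider a run with $\|g_k\|\ge\varepsilon>0$ for all $k$. Suppose that (3.2) holds, and that*

$$\sup_{k\ge1}\frac{b_k\,g_k^Td_{k-1}}{\tau_k}<\infty\tag{3.8}$$

*for a positive nondecreasing sequence $\{\tau_k\}$. Then there are constants $c_1,c_2>0$ such that*

$$f(x_{k-1})-f(x_k)\ge c_1\frac{\theta_kt_k\,h(c_2\theta_kt_k)}{\tau_k}\qquad(k\ge1).\tag{3.9}$$

*Proof* Put $m_k=1+b_k\max\{g_k^Td_{k-1},0\}$, and note that $b_k\le1+BD$. If $\beta_k<0$, then $|\beta_kg_k^Td_{k-1}|\le B\widehat g$ by (3.2). If $\beta_k\ge0$ and $g_k^Td_{k-1}\le0$, then $|\beta_kg_k^Td_{k-1}|\le(1+BD)\sigma\bar\gamma_2\widehat g^2$ by (2.7). In the remaining case, this quantity equals $m_k-1$. Therefore (2.1) and (2.2) give

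$$\|r_k\|\le\widehat g+B+\frac{\bar\gamma_2\widehat g}{\theta_k}+\frac{|\beta_kg_k^Td_{k-1}|}{\theta_k\varepsilon}\le\frac{c_3m_k}{\theta_k}$$

for some constant $c_3$.

We bound $m_k$ in two ways. By (3.8) and $\tau_k\ge\tau_0$, it is at most a constant times $\tau_k$. By (2.7),

$$m_k\le\Big(\frac1{(1-\sigma)\bar\gamma_1\varepsilon^2}+1+BD\Big)d_{k-1}^Ty_{k-1}.$$

Thus, for some $c_2>0$,

$$c_2\theta_k\|r_k\|\le\min\{\tau_k,\ \|d_{k-1}\|\|y_{k-1}\|\}.$$

Dividing by $\|d_{k-1}\|$, we get

$$\frac1{\|d_{k-1}\|}\ge\frac{c_2\theta_kt_k}{\tau_k},\qquad\|y_{k-1}\|\ge c_2\theta_kt_k.$$

Finally, (2.3) and (2.4) imply $f(x_{k-1})-f(x_k)\ge\delta\bar\gamma_1\varepsilon^2\|s_{k-1}\|/\|d_{k-1}\|$. Together with (3.1), these inequalities give (3.9) with $c_1=\delta\bar\gamma_1\varepsilon^2c_2$. □

We can now prove the main convergence result.

**Theorem 1** *Let Assumption 1 hold, and consider a run of Algorithm G3TCG with Property B. Let $\{\tau_k\}$ be positive and nondecreasing, and suppose that one of the following holds:*

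- *(a) the stepsizes satisfy (2.6);*
- *(b) condition (3.8) holds whenever $\inf_k\|g_k\|>0$.*

*If*

$$\sum_k\frac{\theta_k\,h(c\theta_k)}{\tau_k}=\infty\qquad\text{for every }c>0,\tag{3.10}$$

*then $\liminf_{k\to\infty}\|g_k\|=0$. Condition (3.10) holds in each of these cases:*

- *(C1) $\inf_k\theta_k>0$ and $\sum_k1/\tau_k=\infty$;*
- *(C2) $g$ is Hölder continuous on $\mathcal L$ with exponent $\nu\in(0,1]$, and $\sum_k\theta_k^{1+1/\nu}/\tau_k=\infty$.*

*Proof* Suppose that the conclusion fails. Then $\|g_k\|\ge\varepsilon>0$ for all $k$, and (3.2) holds. In case (a), we have $b_kg_k^Td_{k-1}\le(1+BD)\bar\gamma_2\widehat g^2\tau_k$, so (3.8) holds in both cases. Also $\|d_k\|\ge\bar\gamma_1\varepsilon$ by (2.3). Hence Lemmas 1 and 2 apply.

Put $w_k=\theta_kh(c_2a\theta_k)/\tau_k$. This sequence is positive and nonincreasing, and $\sum w_k=\infty$ by (3.10). We have

$$f(x_{k-1})-f(x_k)\ge c_1w_k(t_k-a).$$

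For $t_k\ge a$, this follows from (3.9) and the monotonicity of $h$. For $t_k<a$, the right-hand side is negative.

By (3.4), the sums $S_N=\sum_{k=1}^N(t_k-2a)$ are at least $-C$. Therefore

$$\sum_{k=1}^Nw_k(t_k-2a)=w_NS_N+\sum_{k=1}^{N-1}(w_k-w_{k+1})S_k\ge-Cw_1.$$

It follows that

$$f(x_0)-f(x_N)\ge c_1\Big(a\sum_{k=1}^Nw_k-Cw_1\Big)\to\infty,$$

which is impossible because $f$ is bounded on $\mathcal L$.

Case (C1) implies (3.10) because $h$ is nondecreasing and positive on $(0,\infty)$. In case (C2), a Hölder constant $L>0$ gives $h(c\theta_k)\ge\min\{1,(c/L)^{1/\nu}\}\,\theta_k^{1/\nu}$, and (3.10) follows. □

Theorem 1 of [1] is contained in case (a) with constant $\theta_k$ and $\tau_k$. Its Lipschitz assumption is not needed.

## 4 Specific choices of the parameter $\beta_k$

The seven formulae studied in [1] are HS, PR, LS, and those of Dai–Liao (DL) [5], Hager–Zhang (HZ) [9], Yu–Guan–Li (DPR) [14] and Zhang (DLS) [15]. All have the form

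$$\beta_k^X=\frac{g_k^T(y_{k-1}-\bar t\,s_{k-1})}{N_k}-\phi\frac{\|y_{k-1}\|^2}{N_k^2}\,g_k^Td_{k-1},\tag{4.1}$$

with $N_k$ and the constants $\bar t,\phi$ as follows.

| $N_k$ | $\bar t=\phi=0$ | $\bar t=0,\ \phi>0$ | $\bar t\ge0,\ \phi=0$ |
|---|---|---|---|
| $d_{k-1}^Ty_{k-1}$ | HS | HZ | DL |
| $\Vert g_{k-1}\Vert^2$ | PR | DPR | |
| $-g_{k-1}^Td_{k-1}$ | LS | DLS | |

As in [1], the formulae are truncated by means of (3.3):

$$\beta_k=\max\{\zeta_k,\beta_k^X\},\qquad\zeta_k\in[\underline\beta_k,0].\tag{4.2}$$

The next lemma does not use (2.6). Its second part rests on two familiar estimates from the analysis of the HZ method [9].

**Lemma 3** *Under Assumption 1, a run that uses (4.2) with any of the seven formulae has Property B. If $X$ is HS, DL, HZ, DPR or DLS and $\inf_k\|g_k\|>0$, then (3.8) holds with $\tau_k\equiv1$.*

*Proof* Let $\|g_k\|\ge\varepsilon>0$ for all $k$. The lower bound in (3.2) follows from (3.3), as noted in Sect. 3. In all cases $N_k\ge c_0:=(1-\sigma)\bar\gamma_1\varepsilon^2$. By (2.7) and $\|y_{k-1}\|\le2\widehat g$,

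$$\beta_k^X\le\frac{\widehat g(\|y_{k-1}\|+\bar t\|s_{k-1}\|)}{c_0}+\frac{\phi\sigma\bar\gamma_2\widehat g^2\|y_{k-1}\|^2}{c_0^2}\le c_4(\|y_{k-1}\|+\|s_{k-1}\|)$$

for some $c_4>0$. By uniform continuity, there is $\xi>0$ such that $\|s_{k-1}\|\le\xi$ implies $\|y_{k-1}\|\le1/(2c_4)$. Hence $\|y_{k-1}\|\le1/(2c_4)+2\widehat g\|s_{k-1}\|/\xi$ for all $k$. Since $\beta_k\le\max\{0,\beta_k^X\}$, we obtain (3.2) with $\kappa=1/2$.

For (3.8), it suffices to consider indices with $\beta_k>0$ and $z:=g_k^Td_{k-1}>0$. Then $\beta_k=\beta_k^X$. For HS, DL and HZ, (2.7) gives $z\le N_k$, so $\beta_kz\le\widehat g(2\widehat g+\bar tD)$. For DPR and DLS, put $v=\|y_{k-1}\|z/N_k$. Then $\beta_kz\le\widehat gv-\phi v^2\le\widehat g^2/(4\phi)$. □

Theorem 1 and Lemma 3 give the following result, for arbitrary $p_k$ and arbitrary $\gamma_k\in[\bar\gamma_1,\bar\gamma_2]$.

**Theorem 2** *Let Assumption 1 hold, and consider a run of Algorithm G3TCG with $\beta_k$ given by (4.2). Then $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases.*

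*(i) $X$ is HS, DL, HZ, DPR or DLS, and either $\inf_k\theta_k>0$, or $g$ is $\nu$-Hölder continuous on $\mathcal L$ and $\sum\theta_k^{1+1/\nu}=\infty$. Only the standard Wolfe conditions are required here.*

*(ii) $X$ is PR or LS, the stepsizes also satisfy (2.6), and (C1) or (C2) holds.*

In case (ii), one may replace (2.6) by the rule that $\beta_k$ is set to zero whenever $g_k^Td_{k-1}>\tau_k\|g_{k-1}\|^2$. This rule preserves Property B and ensures (3.8), and it needs no extra evaluations of $f$ or $g$.

## 5 Sharpness of the conditions

The idea of making iterates circle among nonstationary points goes back to Powell [13] and Dai [3]. Diao [6] recently gave an example, with unbounded iterates, that works for all Wolfe constants. Those examples use steps with $g_{k+1}^Td_k=0$. By Theorem 2, such steps cannot make the truncated methods fail when $\theta$ is fixed and the level set is bounded. Our first construction instead uses a large positive slope $g_{k+1}^Td_k$ to turn the search direction. Throughout this section, $\delta$, $\sigma$, $\{\theta_k\}$ and $\{\tau_k\}$ are given as in Sect. 2.

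The following lemma allows us to construct only the tail of a run.

**Lemma 4** *Let $F$ be a $C^1$ function with bounded level sets, let $K\ge1$, and let $\{x_k\}_{k\ge K}$ be bounded. Suppose that $g_K=\nabla F(x_K)\ne0$ and $d_K=-g_K+w$, where $w\ne0$ and $g_K^Tw=0$. Then there are a function $f$ and points $x_0,\dots,x_{K-1}$ with the following properties.*

*(i) The function $f$ has bounded level sets, is as smooth as $F$, and equals $F$ on a ball containing $\{x_k\}_{k\ge K}$ in its interior.*

*(ii) Algorithm G3TCG with $\gamma_k=1$, $p_k=g_k$ and the truncated PR formula can generate $x_0,\dots,x_K$ and $d_K$, with $g_{k+1}^Td_k\le0$ for $k<K$.*

*If $\|w\|>\theta_0\|d_K\|$, then (ii) also holds for $p_k=y_{k-1}$.*

*Proof* Let $c=\|g_K\|^2/\|w\|^2$. For $0\le k<K$, put

$$x_k=x_K-R(K-k)w,\qquad g_k=-c\,\sigma^{k+1-K}w,$$

where $R>0$ is so large that these points lie outside a closed ball containing the tail in its interior. Define values backwards by $f_K=F(x_K)$ and $f_k=f_{k+1}-g_k^Ts_k$. Using smooth cutoff functions with small disjoint supports, change $F$ into a function $f$ that equals $f_k+g_k^T(x-x_k)$ near each $x_k$, $k<K$. Then (i) holds.

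For $1\le k<K$, the vectors $g_k$, $p_k$ and $d_{k-1}$ are parallel to $w$, so (2.3) forces $d_k=-g_k$. Condition (2.4) holds by the choice of $f_k$. Also $g_{k+1}^Td_k=\sigma g_k^Td_k$ for $k<K-1$, and $g_K^Td_{K-1}=0$.

Finally, $d_{K-1}=cw$, $\beta_K^{PR}=1/c$ and $\eta_K=0$, so the second case of (2.1) gives $-g_K+w$. No restart occurs at $k=K$. This is clear for $p_K=g_K$, and for $p_K=g_K+cw$ the cosine of the angle between $g_K$ and $p_K$ equals $\|w\|/\|d_K\|$. □

**Theorem 3** *Suppose that $\sum1/\tau_k<\infty$. Let $\gamma_k\equiv1$, let $\beta_k$ be given by (4.2) with $X=PR$ or $X=LS$, and let either $p_k=g_k$ for all $k$ or $p_k=y_{k-1}$ for all $k$. Then there are $f\in C^\infty(\mathbb R^2)$ with bounded level sets and a run satisfying (2.4)–(2.6) such that $\|g_k\|\ge1$ for all large $k$.*

*Proof* Since $\gamma_k\equiv1$, the PR and LS formulae coincide. We construct two closed polygons with a common vertex. The iterates follow their vertices, and they switch polygons so as to control $\|d_k\|$.

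*Step 1: the polygons.* Let $m\ge7$ be an integer, $\varphi=2\pi/m$ and $P=3m$. Let $J$ be the counterclockwise rotation by $\pi/2$. For $j\in\mathbb Z$ and $i=0,1,2$, define

$$u_{3j+i}=\big(\cos((j+i)\varphi),\ \sin((j+i)\varphi)\big),\qquad v_0=0,\qquad v_{l+1}=v_l+u_l.$$

Both sequences have period $P$. The points $v_{3j}$ form a regular $m$-gon of side $1+2\cos\varphi>2$, and $v_{3j-1}$ and $v_{3j+1}$ are distinct points at distance one from $v_{3j}$. Hence $v_0,\dots,v_{P-1}$ are distinct.

For $\lambda\in\{2,6/5\}$, set

$$G_l=\mu_lJu_l,\qquad(\mu_{3j},\mu_{3j+1},\mu_{3j+2})=(1,-1,-\lambda).$$

The angle from $u_{l-1}$ to $u_l$ is $-\varphi$ if $3$ divides $l$, and $\varphi$ otherwise. Consequently,

$$G_l^Tu_l=0,\qquad1\le\|G_l\|\le2,\qquad G_l^Tu_{l-1}=|\mu_l|\sin\varphi\in[\sin\varphi,2],\tag{5.1}$$

and $G_{l-1}$ and $G_l$ are linearly independent.

The *expanding* polygon has vertices $v_l$ and uses $\lambda=2$. The *contracting* polygon has vertices $\Lambda v_l$ and uses $\lambda=6/5$. Here $\Lambda>1$ is so large that the origin is the only common vertex. Both polygons assign the same $u_0$ and $G_0$ to the origin. By patching $\|x\|^2$ with cutoff functions, we obtain $F\in C^\infty(\mathbb R^2)$ with bounded level sets and $r>0$ such that

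$$F(x)=G^T(x-v)\qquad\text{for }\|x-v\|<r,\tag{5.2}$$

for every vertex $v$ and its assigned vector $G$.

*Step 2: the directions.* Suppose that $g_{k-1}=G_{l-1}$, $g_k=G_l$ and $d_{k-1}=-G_{l-1}+T_{k-1}u_{l-1}$. In the absence of restart and truncation,

$$d_k=-g_k+\beta_k^{PR}\,\Pi d_{k-1},\qquad\Pi=I-\frac{p_kg_k^T}{g_k^Tp_k}.$$

The range of $\Pi$ is spanned by $u_l$. Therefore

$$d_k=-G_l+T_ku_l,\qquad T_k=R_lT_{k-1}+R_l',\qquad R_l=\beta_k^{PR}\,u_l^T\Pi u_{l-1}.\tag{5.3}$$

By rotational symmetry, $\beta_k^{PR}$, $R_l$, $R_l'$ and the angle between $g_k$ and $p_k$ depend only on $m$, $\lambda$ and $l$ modulo $3$.

Let $m\to\infty$, in coordinates in which $u_l$ is fixed. Then $G_{l-1}\to\mu_{l-1}Ju_l$ with $\mu_{l-1}\ne\mu_l$. So, for either choice of $p_k$, we have $|g_k^Tp_k|/(\|g_k\|\|p_k\|)\to1$. Both $\beta_k^{PR}$ and $R_l$ tend to $\mu_l(\mu_l-\mu_{l-1})/\mu_{l-1}^2$. For $l=1,2,3$, these limits are

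$$2,\qquad\lambda(\lambda-1),\qquad(1+\lambda)/\lambda^2.$$

They are positive, and their product is $3$ for $\lambda=2$ and $11/15$ for $\lambda=6/5$.

Fix $m$ so large that, on both polygons, $|g_k^Tp_k|>\theta_0\|g_k\|\|p_k\|$, $\beta_k^{PR}>0$ and $R_l>0$. We also require $R_1R_2R_3>2$ on the expanding polygon and $R_1R_2R_3<3/4$ on the contracting one. Then neither restart nor truncation occurs.

A *lap* consists of the $P$ steps around one polygon, starting at the origin. By (5.3), there are $C\ge2$ and $T_*>0$ with the following properties. If a lap starts with a value $T\ge T_*$, then all values $T_k$ along it, including the last, lie in $[T/C,CT]$. The last value is at least $2T$ for an expanding lap and at most $T$ for a contracting lap.

*Step 3: the choice of laps.* Let $K$ be large. All constants below are independent of $K$. Put $k_i=K+iP$ and $M_i=\tau_{k_i}/(3C^2)$. Since $\tau_k\to\infty$, we may assume $M_0\ge CT_*$.

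Start at the origin with $T_K=M_0$. Let the lap beginning at $k_i$ be expanding if $T_{k_i}<M_i$, and contracting otherwise. By induction,

$$\frac{M_0}{C}\le T_{k_i}\le CM_i,\qquad\frac1{T_{k_{i+1}}}\le\frac1{2T_{k_i}}+\frac C{M_i}.$$

Summing the last inequality gives $\sum_i1/T_{k_i}\le2/M_0+2C\sum_i1/M_i$. Hence, for some constant $C'$,

$$0<T_k\le\frac{\tau_k}3\quad(k\ge K),\qquad\sum_{k\ge K}\frac1{T_k}\le C'\sum_{k\ge K}\frac1{\tau_k}.\tag{5.4}$$

For every $k\ge K$, we have now defined a vertex $\hat v_k$, its edge direction $\hat u_k$, its assigned vector $g_k$, and $d_k=-g_k+T_k\hat u_k$. We have $\hat v_{k+1}=\hat v_k+\ell_k\hat u_k$ with $\ell_k\in\{1,\Lambda\}$. For large $K$, (5.4) gives $T_k\sin\varphi\ge8$ for all $k\ge K$. Since $|g_{k+1}^Tg_k|\le4$, it follows from (5.1) that

$$0<\tfrac12T_k\,g_{k+1}^T\hat u_k\le g_{k+1}^Td_k\le3T_k\le\tau_k\|g_k\|^2.\tag{5.5}$$

Thus (2.5) and (2.6) hold once $g_k$ is realized as the gradient at $x_k$.

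*Step 4: the iterates.* Put $H_k=12\Lambda\sum_{j\ge k}1/T_j$. By (5.4), $H_K\to0$ as $K\to\infty$. Only finitely many pairs $(g_k,g_{k+1})$ occur, and each is linearly independent. So there is $C''\ge1$ such that

$$\|\xi\|\le C''\max\{|g_k^T\xi|,\ |g_{k+1}^T\xi|\}\qquad\text{for all }\xi\in\mathbb R^2.$$

Take $K$ so large that $C''H_K<r$ and $(1+2C'')H_K\le\frac12\sin\varphi$. We construct $x_k=\hat v_k+\xi_k$ with

$$g_k^T\xi_k=H_k,\qquad\|\xi_k\|\le C''H_K.\tag{5.6}$$

Start with $\xi_K=H_Kg_K$, noting that $\|g_K\|=1$. Given (5.6), set

$$\alpha_k=\frac{\ell_k\,g_{k+1}^T\hat u_k+H_{k+1}-g_{k+1}^T\xi_k}{g_{k+1}^Td_k},\qquad\xi_{k+1}=\xi_k+\alpha_kd_k-\ell_k\hat u_k.$$

Then $x_{k+1}=x_k+\alpha_kd_k$ and $g_{k+1}^T\xi_{k+1}=H_{k+1}$. Since $|H_{k+1}-g_{k+1}^T\xi_k|\le\frac12g_{k+1}^T\hat u_k$, (5.5) gives $0<\alpha_k\le3\Lambda/T_k$. Hence

$$0<\alpha_k\|g_k\|^2\le H_k-H_{k+1}.\tag{5.7}$$

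It follows that $g_k^T\xi_{k+1}=H_k-\alpha_k\|g_k\|^2$ lies in $[H_{k+1},H_k]$. This proves (5.6) for $k+1$.

By (5.2) and (5.6), $\nabla F(x_k)=g_k$ and $F(x_k)=H_k$. Thus (5.7) implies (2.4). Finally, Lemma 4 with $w=T_Ku_0$ supplies the first $K$ iterations, because $\|w\|/\|d_K\|\to1$ as $K\to\infty$. □

In particular, the standard Wolfe conditions do not suffice for the truncated PR and LS formulae. For fixed $\theta$, the choice $\tau_k=(k+2)\log(k+2)$ guarantees convergence, whereas $\tau_k=(k+2)\log^2(k+2)$ does not.

We next treat restart thresholds that tend to zero. Here we use the freedom in the choice of $p_k$.

**Theorem 4** *Suppose that $\theta_k\to0$, and let $\kappa\in(0,1)$. There are $f\in C^1(\mathbb R^4)$ with bounded level sets and a run satisfying (2.4)–(2.6), with $\gamma_k\equiv1$, such that $\beta_k=\kappa$ and $\|g_k\|\ge1$ for all large $k$. If $\sum\theta_k^{1+1/\nu}/\tau_k<\infty$ for some $\nu\in(0,1]$, then $f$ can be chosen with a locally $\nu$-Hölder continuous gradient.*

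*Proof* Define $\hat\tau_0=\tau_0$ and $\hat\tau_k=\min\{\tau_k,2\hat\tau_{k-1}\}$. This sequence is nondecreasing. Put

$$M=26(2+1/\tau_0)/\kappa,\qquad a_k=M\theta_{k-1}\quad(k\ge1).$$

Let $e_i$ be the coordinate vectors of $\mathbb R^3$, with indices taken modulo $3$. For $v\in\mathbb R^3\setminus\{0\}$, let

$$Q(v)=\frac{v_3v_1^3+v_1v_2^3+v_2v_3^3}{\|v\|^3}.$$

This function is smooth and positively homogeneous of degree one. For $\rho>0$, it satisfies $Q(\rho e_i)=0$ and $\nabla Q(\rho e_i)=e_{i-1}$. We choose radii $\rho_k\downarrow0$ and a function $\omega$ with $\omega(\rho_k)=a_k$, as follows.

- In the Hölder case, take $\omega(\rho)=\rho^\nu$ and $\rho_k=a_k^{1/\nu}$. The gradient of $\omega(\|v\|)Q(v)$ is homogeneous of degree $\nu$ and smooth away from the origin, so it is $\nu$-Hölder continuous.
- Otherwise, take $\rho_k=2^{-k}$. Interpolate the values $a_k$ on each interval $[\rho_{k+1},\rho_k]$ by a rescaled copy of one smooth step function, and let $\omega=a_1$ beyond $\rho_1$. Then $\omega(\rho)+\rho|\omega'(\rho)|\to0$ as $\rho\to0$, so $\omega(\|v\|)Q(v)$ is $C^1$.

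In both cases the product is defined as zero at the origin. Let $F(v,z)=z-\omega(\|v\|)Q(v)$ on the unit ball of $\mathbb R^3\times\mathbb R$, and extend it by a cutoff so that its level sets are bounded.

Put $\Delta_k=a_{k+1}\rho_k/(1+\hat\tau_k)$. We claim that $\sum\Delta_k<\infty$. This is clear when $\rho_k=2^{-k}$. In the Hölder case, let $W_k=\theta_k^{1+1/\nu}$. Then

$$\frac{W_k}{\hat\tau_k}\le\frac{W_k}{\tau_k}+\frac12\,\frac{W_{k-1}}{\hat\tau_{k-1}},$$

so $\sum W_k/\hat\tau_k<\infty$. The claim follows from $\Delta_k\le M^{1+1/\nu}W_{k-1}/\hat\tau_{k-1}$.

Define $x_k=(\rho_ke_k,\ \sum_{j\ge k}\Delta_j)$. Choose $K$ such that $\|x_k\|<1$ and $a_k\le1$ for $k\ge K$. For these $k$, we have $g_k=(-a_ke_{k-1},1)$, so $1\le\|g_k\|^2\le2$. Also,

$$F(x_k)-F(x_{k+1})=\Delta_k=-g_k^Ts_k,\qquad g_{k+1}^Ts_k=a_{k+1}\rho_k-\Delta_k=\hat\tau_k\Delta_k.$$

Set $\alpha_k=\Delta_k/\|g_k\|^2$ and $d_k=s_k/\alpha_k$. Then $g_k^Td_k=-\|g_k\|^2$ and $g_{k+1}^Td_k=\hat\tau_k\|g_k\|^2$, and (2.4)–(2.6) hold. Since $\|s_k\|\le2\rho_k+\Delta_k$,

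$$\|g_k\|\le\|d_k\|\le\frac{6(1+\hat\tau_k)}{M\theta_k}.$$

The right-hand side is nondecreasing in $k$.

For $k>K$, take $\beta_k=\kappa$ and $p_k=d_k+g_k-\kappa d_{k-1}$. Then $g_k^Tp_k=-\kappa g_k^Td_{k-1}$, so $\eta_k=1$ and $|g_k^Tp_k|\ge\kappa\hat\tau_{k-1}$. On the other hand,

$$\theta_k\|g_k\|\|p_k\|\le\frac{18\sqrt2\,(1+\hat\tau_k)}{M}\le\frac{18\sqrt2\,(2+1/\tau_0)}{M}\,\hat\tau_{k-1}<\kappa\hat\tau_{k-1}.$$

Hence no restart occurs, and (2.1) produces $d_k$. The vector $w=d_K+g_K$ is orthogonal to $g_K$ and has a nonzero $e_K$-component, so Lemma 4 supplies the first $K$ iterations. □

These constructions give the converse of Theorem 1. Call a run *admissible* if it has Property B and satisfies (2.6).

**Theorem 5** *Let $\{\theta_k\}\subset(0,1)$ be nonincreasing, and let $\{\tau_k\}$ be positive and nondecreasing. Consider functions satisfying Assumption 1, in any dimension.*

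*(i) Let $\nu\in(0,1]$. Every admissible run on every such function with a $\nu$-Hölder gradient on $\mathcal L$ satisfies $\liminf\|g_k\|=0$ if and only if*

$$\sum_k\frac{\theta_k^{1+1/\nu}}{\tau_k}=\infty.$$

*(ii) Every admissible run on every such function satisfies $\liminf\|g_k\|=0$ if and only if $\inf_k\theta_k>0$ and $\sum_k1/\tau_k=\infty$.*

*Proof* Sufficiency is Theorem 1. Suppose that the condition in (i) or (ii) fails. If $\inf\theta_k>0$, then $\sum1/\tau_k<\infty$. Theorem 3 gives a failing run, which has Property B by Lemma 3. If $\theta_k\to0$, Theorem 4 gives a failing run. It has Property B because $\beta_k=\kappa$ for all but finitely many $k$. □

A last example shows that $\kappa=1$ is not allowed in Property B. It also shows that the condition $\sum\theta_k^2=\infty$ in Theorem 2(i), for $\nu=1$, is needed for each of the five formulae when $p_k$ and $\gamma_k$ are arbitrary.

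**Example 1** Let $f(x)=\|x\|^2/2$ on $\mathbb R^2$, $x_0\ne0$ and $\bar\gamma_1\le1/2$. Take $\alpha_0=1-\sigma$ and exact line searches afterwards, so that (2.4)–(2.6) hold. For $k\ge1$, let

$$p_k=g_k+\chi_k\|g_k\|n_k,\qquad\chi_k=\tfrac12\sqrt{\theta_k^{-2}-1},$$

where $n_k$ is a unit vector orthogonal to $g_k$ with $\beta_kn_k^Td_{k-1}\ge0$. No restart occurs for $k\ge1$. Choose $\gamma_1\in\{1/2,1\}$ so that $\eta_1\ne0$, which ensures $g_2\ne0$. For $k\ge2$, take $\gamma_k=1/2$. Then

$$d_k=-\tfrac12g_k+T_kn_k,\qquad T_k=|\beta_k|\|d_{k-1}\|+\tfrac12\chi_k\|g_k\|,\qquad\|g_{k+1}\|^2=\frac{\|g_k\|^2}{1+\|g_k\|^2/(4T_k^2)}.$$

Thus $\inf\|g_k\|>0$ whenever $\sum\|g_k\|^2/T_k^2<\infty$. If $\sum\theta_k^2<\infty$, this holds for every choice of $\beta_k$, since $\sum\chi_k^{-2}<\infty$. If $\beta_k\equiv1$, it holds for every choice of $\{\theta_k\}$. Indeed, $\|d_{k-1}\|\ge T_{k-1}$ and $\|g_k\|$ decreases, so $T_k\ge\frac12(k-1)\chi_1\|g_k\|$.

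## 6 Conclusion

For functions with a bounded level set and parameters with Property B, we have found the exact conditions on the restart threshold and the upper curvature bound under which the family G3TCG is guaranteed to converge. With a Lipschitz gradient, the condition is $\sum\theta_k^2/\tau_k=\infty$. With a fixed threshold, continuity of the gradient is enough. In that case the truncated HS, DL, HZ, DPR and DLS formulae converge under the standard Wolfe conditions, while the truncated PR and LS formulae need a further safeguard. As in [1], convergence means $\liminf\|g_k\|=0$. The counterexamples use stepsizes that the stated conditions permit, and we do not claim that a particular line search code would select them.
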